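# Local nonconvergence of Jacobian smoothing Brown's method for NCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct linear complementarity problems in six variables with a degenerate solution at which every element of Clarke's generalized Jacobian of the Fischer-Burmeister system $\Phi(x)=0$ is nonsingular. Jacobian smoothing Newton's method converges locally to this solution, q-quadratically if the smoothing parameters are $O(\|\Phi(x^k)\|^4)$. With the same parameters, Jacobian smoothing Brown's method, applied to the equations in their given order, breaks down or leaves a fixed neighbourhood of the solution. This happens for all sufficiently close starting points in a set of directions whose measure can be made arbitrarily close to full. On an open cone of starting points it happens for every rule $\mu_k=A\|\Phi(x^k)\|^\kappa$ with $\kappa>2$. For the geometric rule of Krejić, Lužanin and Rapajić it happens on open sets arbitrarily close to the solution.

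**Key words.** Nonlinear complementarity problem, semismooth system, Brown's method, generalized Jacobian, counterexample

**AMS subject classifications.** 65H10; 90C33

## 1 Introduction

Brown's method [1] linearizes the equations of a system one at a time and eliminates a variable after each linearization. For smooth systems it converges quadratically, with pivoting, under the same nonsingularity condition as Newton's method. Under convexity hypotheses it is even the faster of the two, see Milaszewicz [2].

For semismooth systems the basic local result is due to Qi and Sun [3]: the generalized Newton method converges locally and superlinearly to a solution at which all elements of Clarke's generalized Jacobian are nonsingular. The Jacobian smoothing Newton method (JSN) of Chen, Qi and Sun [4] and Kanzow and Pieper [5] uses the Jacobian of a smooth approximation in the Newton equation.

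Krejić, Lužanin and Rapajić [6] introduced Jacobian smoothing Brown's method (JSB) for nonlinear complementarity problems (NCP). Their convergence theorem assumes strict complementarity and a nonsingular Jacobian. For degenerate solutions they propose a hybrid method, which switches to JSN near points of nondifferentiability, and they assume that the C-subdifferential is nonsingular. In their experiments JSB behaves like JSN at degenerate solutions too. This suggests that their theorem on JSB extends to the condition of Qi and Sun, and that the switch is superfluous.

We show that this extension is false, already for affine problems with integer data. The failure occurs for most starting directions under parameter rules that make JSN quadratically convergent (Theorem 2). On an open cone, no choice of parameters below a small multiple of the squared residual gives even q-linear convergence within a fixed neighbourhood (Theorem 1), with or without Brown's pivoting. Failure also occurs for the rule used in the experiments of [6] (Theorem 4). On the same problems JSN and the hybrid method converge locally (Theorem 3).

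The examples are not monotone, and we make no claim about other orderings of their equations. Their C-subdifferential contains a singular matrix, so they lie outside the hypotheses of [6].

Relations among the regularity conditions involved were studied by Izmailov and Kurennoy [7], and we claim no novelty for the fact that these conditions differ. Ben Gharbia and Gilbert [8] showed that the Newton-min method can cycle on linear complementarity problems, but their cycles lie away from a solution to which the method converges locally. Following the iterates inside a cone is an idea from the theory of Newton's method at singular solutions, see Griewank [9] and Oberlin and Wright [10]. We know of no earlier example separating the local convergence of Brown's and Newton's methods at a solution that is regular in Clarke's sense.

Section 2 gives two normal forms of a linearized equation. The examples and the main results are in Section 3. Section 4 treats JSN and the hybrid method, and Section 5 treats the geometric rule.

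## 2 Preliminaries

The norm is Euclidean. Given $F:R^n\to R^n$, the NCP asks for $x\ge0$ with $F(x)\ge0$ and $x^\top F(x)=0$. In this paper $F$ is affine. Put

$$\Phi_i(x,\mu)=\sqrt{x_i^2+F_i(x)^2+2\mu}-x_i-F_i(x),\qquad \Phi_i(x)=\Phi_i(x,0).$$

The solutions of the NCP are the zeros of $\Phi$. Clarke's generalized Jacobian $\partial\Phi(x)$ is the convex hull of the limits of Jacobians at points of differentiability tending to $x$. The C-subdifferential $\partial_C\Phi(x)$ consists of the matrices whose $i$-th row belongs to $\partial\Phi_i(x)$ for every $i$.

Both methods are built from the following linear equations in the unknown $x'$:

$$\Phi_i(y)+\nabla\Phi_i(y,\mu)^\top(x'-y)=0. \tag{$E_i$}$$

We call $y$ the base point of $(E_i)$ and write

$$a_i=y_i,\quad b_i=F_i(y),\quad r_i=\sqrt{a_i^2+b_i^2},\quad \rho_i=\sqrt{r_i^2+2\mu},\quad D_i=2\rho_i-a_i-b_i .$$

The value $\mu=0$ is allowed when $r_i>0$. Note that $(2-\sqrt2)\rho_i\le D_i\le(2+\sqrt2)\rho_i$.

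**Lemma 1** *a) Equation $(E_i)$ is equivalent to $(1-\beta_i)x_i'+\beta_iF_i(x')=\sigma_i$, where*

$$\beta_i=\frac{\rho_i-b_i}{D_i}\in[0,1],\qquad \sigma_i=\frac{r_i(\rho_i-r_i)}{D_i}=\frac{2\mu r_i}{(\rho_i+r_i)D_i}. \tag{1}$$

*Moreover, $0\le\sigma_i\le2\min\{r_i,\mu/r_i\}\le2\sqrt\mu$ and*

$$1-2\beta_i=\frac{b_i-a_i}{D_i},\qquad \sigma_i-(1-\beta_i)a_i-\beta_ib_i=\frac{\rho_i\Phi_i(y)}{D_i}. \tag{2}$$

*b) If $|a_i-1|$, $|b_i|$ and $\mu$ are small, then $(E_i)$ is equivalent to*

$$F_i(x')+\omega_i(x_i'-a_i)=-\chi_ib_i^2,$$

*where $0\le\omega_i=O(b_i^2+\mu)$ and $\chi_i=\frac12+O(|a_i-1|+|b_i|+\mu)$, with absolute constants.*

**Proof.** We omit the index on $a,b,r,\rho,D$. Multiplying $(E_i)$ by $-\rho$ gives

$$(\rho-a)x_i'+(\rho-b)F_i(x')=r(\rho-r).$$

Division by $D$ gives the form in a). The identities (2) follow by substitution, and the bounds on $\sigma_i$ follow from $D\ge\rho/2\ge r/2$. Division by $\rho-b$ gives b), with

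$$\omega_i=\frac{b^2+2\mu}{(\rho+a)(\rho-b)},\qquad \chi_i=\frac{r+a-\rho}{(r+a)(\rho-b)}.\qquad\square$$

## 3 The algorithm and nonconvergence results

A step of JSN solves $(E_1),\dots,(E_n)$ with the common base point $x^k$. In JSB the base point moves during the step.

**Algorithm 1: Jacobian smoothing Brown's method (JSB)**

**S0:** Choose $x^0$ and put $k:=0$.

**S1:** Choose $\mu_k\ge0$ and put $y^1=x^k$. For $i=1,\dots,n$, form $(E_i)$ with $y=y^i$ and $\mu=\mu_k$. Let $y^{i+1}$ be the solution of $(E_1),\dots,(E_i)$ whose last $n-i$ components are those of $x^k$.

**S2:** Put $x^{k+1}=y^{n+1}$, increase $k$ by one and go to S1.

This is the algorithm of [6]: the elimination formula (9) there is $(E_i)$, restricted to the solution set of the preceding equations and solved for the $i$-th variable. The method *breaks down* if one of the linear systems in S1 is singular. We say that it *escapes* from a set if it breaks down or produces an iterate outside that set.

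We now define the examples. Let $n=6$, let $K$ be a positive integer and let $x^*=(0,0,1,0,1,1)^\top$. Write

$$x-x^*=(s,p,\xi,q,\zeta,\lambda)^\top,$$

$$v=s-\xi,\quad w=s-\zeta,\quad \ell=12v-5w,\quad u=\lambda+K\ell,\quad h=2s+\lambda .$$

Problem $P_K$ is the NCP with

$$F(x)=(s+\lambda+v,\ \ p+u,\ \ -v,\ \ q-u,\ \ -w,\ \ q-p+\ell)^\top. \tag{3}$$

Since $F(x^*)=0$, the point $x^*$ is a solution, with degenerate indices $1,2,4$. Let $B_\varepsilon$ be the open ball of radius $\varepsilon$ about $x^*$, and put $B=B_{K^{-3}}$.

In a step of either method from $x$ we have $a_i=x_i$. Hence, near $x^*$ and for small $\mu$, Lemma 1 brings the six equations to the form

$$
\begin{aligned}
&(E_1)\ \ s'+\beta_1(\lambda'+v')=\sigma_1, &&(E_2)\ \ p'+\beta_2u'=\sigma_2,\\
&(E_3)\ \ v'=\chi_3b_3^2+\omega_3(\xi'-\xi), &&(E_4)\ \ q'-\beta_4u'=\sigma_4,\\
&(E_5)\ \ w'=\chi_5b_5^2+\omega_5(\zeta'-\zeta),\quad &&(E_6)\ \ q'-p'+\ell'=-\chi_6b_6^2-\omega_6(\lambda'-\lambda).
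\end{aligned}\tag{4}
$$

The solvability of (4) is governed by

$$t=\beta_2+\beta_4 .$$

**Lemma 2** *Let $K\ge1$.*

*a) For each $t_0>0$ there are $\varepsilon_0,\Gamma>0$ with the following property. If $t\ge t_0$ and $\|x-x^*\|,\mu,|b_3|,|b_5|,|b_6|\le\varepsilon_0$, then (4) has a unique solution, and*

$$\|x'-x^*\|\le\Gamma(\sqrt\mu+b_3^2+b_5^2+b_6^2).$$

*b) All elements of $\partial\Phi(x^*)$ are nonsingular, while $\partial_C\Phi(x^*)$ contains a singular matrix.*

**Proof.** a) Consider the homogeneous system with $\omega_3=\omega_5=\omega_6=0$. It gives $v'=w'=\ell'=0$ and $u'=\lambda'$, and then $t\lambda'=q'-p'=0$. For $t>0$ all unknowns therefore vanish. By compactness the inverse matrices are uniformly bounded for $\beta_i\in[0,1]$, $t\ge t_0$ and small $\omega_i$. Lemma 1 bounds the right-hand side.

b) For $i=3,5,6$ the function $\Phi_i$ is smooth near $x^*$, and $\nabla\Phi_i(x^*)=-\nabla F_i$. For $i=1,2,4$ it is differentiable exactly where $r_i>0$, with gradient $-(G_i\nabla x_i+H_i\nabla F_i)$, where

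$$G_i=1-x_i/r_i\ge0,\qquad H_i=1-F_i/r_i\ge0,\qquad G_i+H_i\ge2-\sqrt2 .$$

Since $F_2-x_2=-(F_4-x_4)$, we have $F_i\le x_i$ for one of $i=2,4$. Hence $H_2+H_4\ge1-1/\sqrt2$. These inequalities are preserved by limits and convex combinations. After scaling its rows, each element of $\partial\Phi(x^*)$ is thus a matrix of (4) with all $\omega_i=0$ and $t>0$.

On the other hand, points with $p=0<u$ show that $-\nabla p\in\partial\Phi_2(x^*)$, and points with $q=0>u$ show that $-\nabla q\in\partial\Phi_4(x^*)$. With these two rows, the sixth row is a combination of rows $2,3,4,5$. $\square$

Thus $t$ is bounded away from zero when equations 2 and 4 have the same base point. In Brown's method $u$ can change sign between these two equations, and then $t$ can be arbitrarily small. We shall show that on the following set this sign change recurs in every iteration.

**Definition 1** *For $0<\tau\le1/40$, let $\mathcal C$ be the set of all $x$ such that*

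$$-|\lambda|<h<(1-\tau)|\lambda|,\qquad \tau(|p|+|q|)<|\lambda|,\qquad \tau K(|v|+|w|)<|\lambda| .$$

*For $x\in\mathcal C$ and $\mu\ge0$ put*

$$e=|\lambda|,\qquad \theta=\frac{|p|+|q|}{e},\qquad \delta=\frac{\mu}{e^2},\qquad g=\delta+Ke .$$

Since $(h,p,v,q,w,\lambda)$ is a coordinate system, $\mathcal C$ is a nonempty open cone with vertex $x^*$.

Unless stated otherwise, $\tau$ is fixed and $K$ is sufficiently large. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\tau$. We write $X\asymp Y$ for $cY\le X\le CY$. The symbol $o(\cdot)$ refers to $K\to\infty$ and is uniform in $x$ and $\mu$.

Let $x\in\mathcal C\cap B$. Then $u$ and all components of $x-x^*$ and $F(x)$ are $O(e)$. Also $a_1+b_1=h+v$ and $b_1-a_1=\lambda+v$, so

$$r_1=\sqrt{(h^2+e^2)/2}+O(e/K),\qquad \Phi_1(x)=r_1-h-v\ge\frac{e-h}{2}-O(e/K)\ge ce .$$

Consequently

$$\|x-x^*\|\asymp\|\Phi(x)\|\asymp e,\qquad \Delta:=\rho_1\Phi_1(x)/D_1\asymp e. \tag{5}$$

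In the next two lemmas $x^+$ is the result of one JSB step from $x$, and

$$R=1+\beta_1,\qquad S=\sigma_2+\sigma_4+e^2 .$$

**Lemma 3** *Let $x\in\mathcal C\cap B$ and $0\le\mu\le Ke$. Then $y^2,\dots,y^6$ are well defined, $b_3,b_5,b_6=O(Ke)$, and*

$$b_2=7K\Delta/R+O(e),\qquad b_4=5K\Delta+O(e), \tag{6}$$

$$t\asymp\frac{\theta^2+\delta}{K^2+\delta},\qquad S\asymp\frac{Ke\,\delta}{K^2+\delta}+e^2. \tag{7}$$

*If $x^+$ exists and belongs to $B$, then*

$$K(|v^+|+|w^+|)=O(Ke^2+\mu/K^2), \tag{8}$$

*and both $tu^+$ and $t\lambda^+$ are of the form*

$$\sigma_2-\sigma_4+\frac{\Delta^2}{2R^2}(5R^2-12)+o(S). \tag{9}$$

**Proof.** We follow the elimination, using $e\le K^{-3}$ throughout.

By (2), $\Delta=\sigma_1-s-\beta_1(\lambda+v)$. The passage from $y^1$ to $y^2$ therefore increases $s$ by $\Delta/R$. It increases $v$ and $w$ by the same amount, and $\ell$ by $7\Delta/R$. This gives the formula for $b_2$. The point $y^3$ differs from $y^2$ only in $p$, so

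$$b_3=-v-\Delta/R=-\Delta/R+O(e/K). \tag{10}$$

Equations $(E_1)$ and $(E_3)$ involve only $s',\xi',\lambda'$. With $\lambda'=\lambda$ they determine the common values $\hat s,\hat v$ of $s,v$ at $y^4,y^5,y^6$:

$$(1+\omega_3R)\hat v=\chi_3b_3^2+\omega_3(\sigma_1-\beta_1\lambda-\xi),\qquad \hat s=\sigma_1-\beta_1(\lambda+\hat v).$$

Thus $\hat v=O(e^2+\mu e)=O(e/K^2)$ and $\hat s=s+\Delta+\beta_1(v-\hat v)$. The point $y^5$ differs from $y^4$ only in $q$, so

$$b_5=-w(y^4)=\zeta-\hat s=-\Delta+O(e/K). \tag{11}$$

Hence $u(y^4)=-5K\Delta+O(e)$, which gives the formula for $b_4$.

Equation $(E_5)$ gives $(1+\omega_5)w(y^6)=\chi_5b_5^2-\omega_5b_5$. Therefore $\ell(y^6)=O(e^2+\mu e)$ and $u(y^6)=O(e)$. By $(E_2)$ and $(E_4)$,

$$b_6=\sigma_4-\sigma_2+t\,u(y^6)+\ell(y^6). \tag{12}$$

For $i=2,4$ we have $a_i=O(e)$ and $b_i\asymp Ke$. So (1) gives

$$\beta_i=\frac{a_i^2+2\mu}{(\rho_i+b_i)D_i}\asymp\frac{a_i^2+\mu}{K^2e^2+\mu},\qquad \sigma_i\asymp\frac{\mu Ke}{K^2e^2+\mu}.$$

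Since $a_2=p$ and $a_4=q$, this proves (7). From (7) and $K^2e^2+\mu\le2Ke$ we obtain

$$\mu=O(S),\qquad S=O(Ke),\qquad Kte^2=O(e^2/K+eS)=o(S). \tag{13}$$

In particular $b_6=O(S+te)=O(Ke)$, and Lemma 1 b) applies to the sixth equation.

Now let $x^+\in B$. Equations $(E_3)$ and $(E_5)$ give

$$v^+=\tfrac12b_3^2+O\big((e^2+\mu)K^{-3}\big),\qquad w^+=\tfrac12b_5^2+O\big((e^2+\mu)K^{-3}\big).$$

This proves (8). Together with (10), (11) and (13) it also gives

$$\ell^+=\frac{\Delta^2}{2R^2}(12-5R^2)+o(S).$$

The right-hand side of $(E_6)$ is $O(S^2+t^2e^2+\mu K^{-3})=o(S)$. Substituting $(E_2)$ and $(E_4)$ into $(E_6)$, we get $tu^+=\sigma_2-\sigma_4-\ell^++o(S)$, which is (9). Finally, $tu^+-t\lambda^+=Kt\ell^+=o(S)$ by (8) and (13). $\square$

We consider three ranges of the smoothing parameter:

$$\text{(I)}\ \ 0\le\delta\le\tfrac12,\qquad \text{(II)}\ \ K^{1/2}\le\delta\le K^{3/2},\qquad \text{(III)}\ \ \delta\ge K^{5/2}.$$

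The last two are needed only in Section 5.

**Lemma 4** *Let $x\in\mathcal C\cap B$ and $0\le\mu\le Ke$, with $\delta$ in one of the ranges (I)–(III). Suppose that $x^+$ exists and belongs to $B$. Then $x^+\in\mathcal C$, $\theta^2+\delta>0$, and*

$$e^+\asymp Ke\,\frac{g}{\theta^2+\delta},\qquad \theta^+\le C\,\frac{\theta^2+\delta}{K^2}. \tag{14}$$

**Proof.** We first exclude cancellation in (9), that is, we prove

$$t|\lambda^+|\asymp t|u^+|\asymp S. \tag{15}$$

In ranges (I) and (II) we have $\mu=o(K^2e^2)$. For $i=2,4$, each of $r_i,\rho_i,D_i$ is then $(1+o(1))b_i$, so $\sigma_i=(1+o(1))\mu/b_i$. By (6), expression (9) becomes

$$\frac{\mu}{35K\Delta}(5R-7)+\frac{\Delta^2}{2R^2}(5R^2-12)+o(S),\qquad\text{where } S\asymp\frac{\mu}{Ke}+e^2. \tag{16}$$

*Range (I).* Here $\rho_1^2\le(2+o(1))e^2$, so $D_1\le(2\sqrt2+1+o(1))e$. In the other direction, $D_1\ge\sqrt{2h^2+2e^2}-h-o(e)$, and

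$$\sqrt{2h^2+2e^2}-h-e=\frac{(e-h)^2}{\sqrt{2h^2+2e^2}+h+e}\ge\frac{\tau^2e}{4}.$$

Thus $1-2\beta_1=(\lambda+v)/D_1$ has the sign of $\lambda$, and

$$\tfrac14\le|1-2\beta_1|\le1-c. \tag{17}$$

If $\lambda>0$ then $R\le11/8$, and if $\lambda<0$ then $R\ge13/8$. In both cases the numbers $5R-7$ and $5R^2-12$ have the sign of $-\lambda$ and modulus at least $1/8$. Hence (16) gives (15), and also $\lambda\lambda^+<0$.

*Ranges (II) and (III).* Here $D_1\ge c\sqrt\mu\ge cK^{1/4}e$, so $\beta_1=\frac12+o(1)$ and $R=\frac32+o(1)$. By (7), $e^2=o(S)$. In range (II), (15) follows from (16), because $5R-7=\frac12+o(1)$.

In range (III) we have $r_i=o(\rho_i)$ for $i=2,4$. Hence $\beta_i=\frac12+o(1)$ and $\sigma_i=(\frac12+o(1))b_i$. Up to errors $o(K\Delta)$, relations (6), (9), $(E_2)$ and $(E_4)$ give

$$\sigma_2=\tfrac73K\Delta,\quad \sigma_4=\tfrac52K\Delta,\quad \lambda^+=u^+=-\tfrac16K\Delta,\quad p^+=q^+=\tfrac{29}{12}K\Delta. \tag{18}$$

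This completes the proof of (15).

By (15), $t>0$ and $e^+\asymp S/t$. With (7) this gives $\theta^2+\delta>0$ and the first relation in (14). Next,

$$|p^+|+|q^+|\le\sigma_2+\sigma_4+t|u^+|=O(te^+).$$

So $\theta^+=O(t)$, which gives the second relation.

It remains to check the three conditions defining $\mathcal C$. In ranges (I) and (II), $\theta^+=o(1)$. In range (III), $\theta^+=29+o(1)$ by (18). Thus $\tau\theta^+<1$.

Since $\theta<1/\tau$ and $Ke\le1$, (14) implies

$$e^+\ge cK\big(e\min\{1,\delta\}+Ke^2\big).$$

Both $\sigma_1$ and $\mu/K^2$ are $O(e\min\{1,\delta\})$. Hence $\sigma_1=o(e^+)$ and, by (8), $K(|v^+|+|w^+|)=o(e^+)$.

Finally, $(E_1)$ gives

$$h^+=(1-2\beta_1)\lambda^++2\sigma_1-2\beta_1v^+, \tag{19}$$

where the last two terms are $o(e^+)$. In range (I), (17) and $\lambda\lambda^+<0$ yield $-e^+<h^+<0$. In the other two ranges $h^+=o(e^+)$. $\square$

We can now prove the first nonconvergence result. A subscript $k$ on $e,\theta,\delta,g$ denotes the value at $(x^k,\mu_k)$.

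**Theorem 1** *Let $0<\tau\le1/40$. There are $\nu>0$ and $K_0$ such that the following holds for JSB applied to $P_K$ with $K\ge K_0$.*

*a) Let $x^0\in\mathcal C\cap B$, and let the parameters be chosen in any way subject to $0\le\mu_k\le\nu\|\Phi(x^k)\|^2$. Then either JSB escapes from $B$, or*

$$\|x^{k+1}-x^*\|>2\|x^k-x^*\|\quad\text{for infinitely many }k .$$

*b) Suppose that one of the following rules is used:*

- *(i) $0\le\mu_k\le A\|\Phi(x^k)\|^3$, with a constant $A\ge0$;*
- *(ii) $\mu_k=m(\|\Phi(x^k)\|)$, where $m(z)/z^2$ is nonnegative, nondecreasing and tends to $0$ as $z\to0$.*

*Then there is $\varepsilon>0$, depending on $\tau$, $K$ and on $A$ or $m$, such that JSB escapes from $B_\varepsilon$ for every $x^0\in\mathcal C\cap B_\varepsilon$.*

**Proof.** a) By (5) we can choose $\nu$ so that $\delta_k\le1/2$ whenever $x^k\in\mathcal C\cap B$. Suppose that JSB does not escape from $B$. By Lemma 4, all iterates lie in $\mathcal C$ and satisfy (14).

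Call the index $k$ *expanding* if $\theta_k^2\le g_k$. For such an index $\theta_k^2+\delta_k\le2g_k$, so for large $K$

$$e_{k+1}\ge cKe_k,\qquad \theta_{k+1}^2\le g_k^2/K^3. \tag{20}$$

By (5), both the error and the residual more than double in this step. It suffices to show that infinitely many indices are expanding.

Suppose that no index $k\ge k_0$ is expanding. Then $\delta_k<\theta_k^2$ for these indices. Using $g_k\ge Ke_k$ and $\theta_k<1/\tau$ in (14), we get

$$\theta_{k+1}\le\min\{\tfrac12,\theta_k^2\},\qquad e_{k+1}\ge e_k^2/\theta_k^2\qquad(k\ge k_0).$$

With $k_1=k_0+1$ it follows that $\theta_{k_1+j}\le2^{-2^j}$ for $j\ge0$. The numbers $L_j=2^{-j}\log_2e_{k_1+j}$ then satisfy $L_{j+1}\ge L_j+1$. This is impossible, since $e_k<1$ for all $k$.

b) Take $\varepsilon\le K^{-3}$ so small that the bound on $\mu_k$ in a) holds in $B_\varepsilon$. Suppose that JSB does not escape from $B_\varepsilon$. Then $g_k\le1$ for all $k$, and by the proof of a) there is an expanding index $k$. By (20), the index $k+1$ is also expanding provided that

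$$g_{k+1}\ge g_k^2/K^3. \tag{21}$$

Under rule (i), $g_k\le(K+CA)e_k$. If $\varepsilon\le(K+CA)^{-2}$, then $g_k^2\le e_k\le Ke_{k+1}\le g_{k+1}$.

Under rule (ii), the residual increases in step $k$, so (5) gives $\delta_{k+1}\ge c\delta_k$. Hence $g_{k+1}\ge cg_k$.

In both cases (21) holds. By induction the error doubles in all subsequent steps, which is a contradiction. $\square$

**Remark 1** Theorem 1 remains true with Brown's pivoting rule, which eliminates the variable whose coefficient in the reduced equation has the largest modulus. In range (I) we have $\beta_1<1$ by (17), and $Kt=O(1/K)$ by (7). After the preceding variables have been eliminated from (4), the moduli of the coefficients are as follows.

| Equation $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Coefficient of $x_i'$ | $1+\beta_1$ | $1$ | $1/R+\omega_3$ | $1$ | $1+\omega_5$ |
| Bound on the others | $\beta_1$ | $O(Kt)$ | $\beta_1/R$ | $O(Kt)$ | $\beta_1$ |

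So the pivoting rule selects the natural order and produces the same iterates.

The cone $\mathcal C$ is narrow. The next theorem shows that, for small smoothing parameters, it captures most starting points after one step.

**Theorem 2** *For every $\eta\in(0,1)$ there are $K_0$ and a set $E$ of unit vectors in $R^6$, of normalized surface measure at least $1-\eta$, with the following property. For every $K\ge K_0$ and $A\ge0$ there are $\varepsilon>\alpha_0>0$ such that JSB, applied to $P_K$ with any parameters*

$$0\le\mu_k\le A\|\Phi(x^k)\|^4,$$

*escapes from $B_\varepsilon$ whenever $x^0=x^*+\alpha d$, $d\in E$ and $0<\alpha\le\alpha_0$.*

**Proof.** In this proof $(s,p,\xi,q,\zeta,\lambda)$ are the components of $d$. Let $\bar\beta$ be the number $\beta_1$ of (1) for $(a_1,b_1)=(s,s+\lambda+v)$ and $\mu=0$. Put

$$Q(d)=6\Big(\frac{\xi+\bar\beta\lambda}{1+\bar\beta}\Big)^2-\frac52(\zeta+\bar\beta\lambda)^2 .$$

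Neither function depends on $K$, and $\bar\beta$ does not depend on $\zeta$. Therefore almost every $d$ satisfies $spq(s+\lambda+v)\ne0$ and $Q(d)\neq0$. For such $d$ we have $0<\bar\beta<1$. Let $E$ be a compact set of such directions with measure at least $1-\eta$, and let $Q_0=\min_E|Q|>0$.

Fix $K$ and $A$. In the following estimates $O$ and $o$ refer to $\alpha\to0$. They are uniform on $E$ but may depend on $K$ and $A$.

We have $\mu_0=O(\alpha^4)$. The numbers $|a_1|,|a_2|,|a_4|$ are bounded below by a positive multiple of $\alpha$. Hence $\sigma_1,\sigma_2,\sigma_4=O(\alpha^3)$ and $\beta_1=\bar\beta+o(1)$. The exact elimination formulas in the proof of Lemma 3 do not use $x\in\mathcal C$. They give $\hat v,\ell(y^6)=O(\alpha^2)$ and, by (10)–(12),

$$b_3=\alpha\frac{\xi+\bar\beta\lambda}{1+\bar\beta}+o(\alpha),\qquad b_5=\alpha(\zeta+\bar\beta\lambda)+o(\alpha),\qquad b_6=\alpha t\lambda+o(\alpha).$$

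Since $\rho_2=O(\alpha)$, the number $t\ge\beta_2\ge a_2^2/(8\rho_2^2)$ is bounded away from zero. By Lemma 2 the iterate $x^+=x^1$ exists, and $x^1-x^*=O(\alpha^2)$. System (4) now yields

$$v^+=\tfrac12b_3^2+o(\alpha^2),\qquad w^+=\tfrac12b_5^2+o(\alpha^2),\qquad \ell^+=Q(d)\alpha^2+o(\alpha^2),$$

$$tu^+=-\big(Q(d)+\tfrac12t^2\lambda^2\big)\alpha^2+o(\alpha^2).$$

Consequently

$$\lambda^+=u^+-K\ell^+=-\big((K+1/t)Q(d)+\tfrac12t\lambda^2\big)\alpha^2+o(\alpha^2).$$

Recall that $t\le2$, $|\lambda|\le1$ and $|p^+|+|q^+|\le\sigma_2+\sigma_4+t|u^+|$. So there is a constant $C_E$, depending only on $E$, such that for all sufficiently small $\alpha$

$$|\lambda^+|\ge(KQ_0-2)\alpha^2,\qquad |p^+|+|q^+|+|v^+|+|w^+|\le C_E\alpha^2 .$$

Choose $\tau\le1/40$, depending only on $E$, so that $\tau C_E<Q_0/2$ and $|1-2\bar\beta|\le1-2\tau$ on $E$. For large $K$ and then small $\alpha$, the last two estimates and (19) show that $x^1\in\mathcal C$. Near $x^*$ the parameters satisfy rule (i). Theorem 1 b), applied with the starting point $x^1$, completes the proof. $\square$

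**Remark 2** In Theorems 1 and 2 the error may become extremely small before the first expanding index, so a numerical stopping test can hide the escape. On the nonempty open subset of $\mathcal C\cap B_\varepsilon$ where $\theta_0^2<Ke_0$, the proof of Theorem 1 b) shows that the error doubles in every step before the escape.

## 4 Hybrid method

The hybrid method of [6] uses a number $\gamma>0$ and a set $W$ containing all points where $\Phi$ is not differentiable. Its first step is a JSN step. Afterwards it takes a JSN step if the segment joining the last two iterates comes within distance $\gamma$ of $W$, and a JSB step otherwise.

**Theorem 3** *Let $K\ge1$. There is $\Gamma>0$ such that, for all $x$ sufficiently close to $x^*$ and all sufficiently small $\mu>0$, the JSN step for $P_K$ is well defined and satisfies*

$$\|x^+-x^*\|\le\Gamma\big(\|x-x^*\|^2+\sqrt\mu\big). \tag{22}$$

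*Hence, for any $\varepsilon>0$ and all starting points sufficiently close to $x^*$, both JSN and the hybrid method, with positive parameters, stay in $B_\varepsilon$ and converge to $x^*$ in each of the following cases:*

*a) $\mu_k\to0$ and $\sup_k\mu_k$ is sufficiently small;*

*b) rule (i) or (ii) of Theorem 1 is used, and then the convergence is q-superlinear;*

*c) $\mu_k\le A\|\Phi(x^k)\|^4$, and then the convergence is q-quadratic.*

**Proof.** With the common base point $x$ we have $b_2-a_2=u=-(b_4-a_4)$. By (2), one of $\beta_2,\beta_4$ is at least $1/2$, so $t\ge1/2$. Since $b_3,b_5,b_6=O(\|x-x^*\|)$, Lemma 2 a) gives (22).

Near $x^*$ it follows that $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|+\Gamma\sqrt{\mu_k}$, which proves a) for JSN. Cases b) and c) follow from (22) and the Lipschitz continuity of $\Phi$. As usual, the iteration stops if it reaches $x^*$.

Finally, $\Phi$ is not differentiable at $x^*$, so $x^*\in W$. Inside $B_\gamma$ the hybrid method therefore takes only JSN steps. $\square$

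On the problems $P_K$ with large $K$, the switch to Newton's method is thus what makes the hybrid method locally convergent.

## 5 The smoothing rule of the numerical experiments

The experiments in [6] use the rule

$$\mu_0=\|\Phi(x^0)\|,\qquad \mu_{k+1}=\mu_k/4. \tag{23}$$

By Theorem 3 a), JSN and the hybrid method with this rule converge on $P_K$ from every point sufficiently close to $x^*$. Theorem 1 does not cover (23), because $\mu_0$ is much larger than the squared residual. The method JSB fails nevertheless.

**Theorem 4** *Let $K$ be sufficiently large. Every neighbourhood of $x^*$ contains a nonempty open set of starting points from which JSB with rule (23), applied to $P_K$, escapes from $B$. The error more than doubles in every step before the escape.*

**Proof.** Take $\tau=1/40$. We first show that JSB escapes once it reaches an iterate with

$$x^k\in\mathcal C\cap B,\qquad \delta_k\le\tfrac12,\qquad \theta_k^2\le g_k. \tag{24}$$

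Suppose that (24) holds and $x^{k+1}\in B$. Then $x^{k+1}\in\mathcal C$ and (20) holds. So the error more than doubles, and $\delta_{k+1}\le\delta_k$.

If $\delta_k\le Ke_k$, then $g_{k+1}\ge Ke_k\ge g_k/2$. Otherwise $g_k\le2\delta_k$, and (14) gives $e_{k+1}\le CKe_k$. In this case

$$g_{k+1}\ge\delta_{k+1}=\frac{\delta_ke_k^2}{4e_{k+1}^2}\ge\frac{c\,g_k}{K^2}.$$

In both cases (21) holds, so (24) holds at $k+1$. The doubling therefore continues until the method escapes.

It remains to find starting points that lead to (24). Fix a unit vector $d$ with $x^*+d\in\mathcal C$. Let $x^0=x^*+\alpha d$ with $0<\alpha\le\alpha_0$, where $\alpha_0$ is as small as we please. By (5), $\mu_0\asymp e_0\asymp\alpha$ and $\delta_0\asymp1/\alpha$. So we may assume that $\mu_0\le Ke_0$ and $\delta_0>K^3$.

Suppose that $x^k\in\mathcal C\cap B$, $e_k\ge e_0$, and $\delta_k$ lies in range (II) or (III). Then $\mu_k\le Ke_k$ and $e_k\le\sqrt{\mu_0}$. Lemma 3 gives $t\ge c/K^2$ and $b_3,b_5,b_6=O(K\sqrt{\mu_0})$. By Lemma 2 a), if $\alpha_0$ is small enough, independently of $k$, then $x^{k+1}$ exists and lies in $B$. All linear systems in this step are nonsingular, so the step is continuous in $(x^k,\mu_k)$. Lemma 4 gives

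$$x^{k+1}\in\mathcal C,\qquad e_{k+1}\asymp Ke_k,\qquad \delta_{k+1}\asymp\delta_k/K^2,\qquad \theta_{k+1}\le C\delta_k/K^2. \tag{25}$$

In particular, (25) holds for as long as the numbers $\delta_k$ exceed $K^3$. For $\alpha=\alpha_0$ there is thus a first index $N$ with $\delta_N\le K^3$.

Let $J$ be the set of $\alpha\in(0,\alpha_0]$ for which $\delta_0,\dots,\delta_N>K^3$. This set is relatively open and does not contain $\alpha_0$. By (25) it contains all sufficiently small $\alpha$. Let $\alpha_1$ be the smallest element of $(0,\alpha_0]\setminus J$, and let $j\le N$ be the first index with $\delta_j\le K^3$ for $\alpha=\alpha_1$. As a function of $\alpha$, the number $\delta_j$ is continuous at $\alpha_1$ and exceeds $K^3$ for $\alpha<\alpha_1$. Hence $\delta_j=K^3$ at $\alpha_1$.

For this starting point, (25) gives $\delta_{j+1}\asymp K$, which lies in range (II). One more application gives

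$$\delta_{j+2}\asymp1/K,\qquad \theta_{j+2}^2=O(1/K^2).$$

So (24) holds at $k=j+2$ with strict inequalities. By (5) and (25), the error has more than doubled in each preceding step. These finitely many steps depend continuously on $x^0$, and $\mathcal C\cap B$ is open. The same conclusions therefore hold for all starting points in a neighbourhood of $x^*+\alpha_1d$. $\square$
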